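\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem*{AssR}{Assumption R}
\newtheorem*{ModI}{Model I}
\def\E{\mathrm{E}}
\def\EE{\mathbb{E}}
\def\R{\mathbb{R}}
\def\RV{\mathcal{RV}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\eps{\varepsilon}
\def\VaR{\mathrm{VaR}}
\def\MES{\mathrm{MES}}
\def\dd{\,\mathrm{d}}
\def\1{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Hidden regular variation, Euler allocations, and\\ the joint tails compatible with finitely many risk curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

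\begin{abstract}
Hidden regular variation can dominate the joint tail of two risks without governing their Marginal Expected Shortfall. We ask how heavy the joint tail of two non-negative risks can be if the margins and finitely many curves of Value-at-Risk, Marginal Expected Shortfall and Euler allocations agree, at all levels, with those of a reference model. First, under moment assumptions only, we bound the joint tail by truncated conditional moments of the reference model. Then, under a condition on the reference density, we prove a converse for regularly varying rates. For example, let the reference consist of two independent Pareto risks with index $\alpha$. Fix the margins, both Marginal Expected Shortfall curves, and the laws and Euler allocations of $n<\alpha-1$ different portfolios with positive weights. Then the joint tail is $O(t^{-(\alpha+n+1)})$, this order is attained, and every hidden limit measure with index strictly between $\alpha+n+1$ and $2\alpha$ can occur. We also find the critical index for independent risks with unequal tails, and for a Gaussian copula with positive correlation and equal Pareto margins.
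\end{abstract}

\begin{keyword}
asymptotic tail independence \sep Euler allocation \sep hidden regular variation \sep marginal expected shortfall \sep ridge functions
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A model for dependent losses is often examined through a few one-dimensional summaries, such as the distributions of some portfolios and the contribution of each loss to their tails. For heavy-tailed and asymptotically tail independent losses, the probability that both are large is described by \emph{hidden regular variation} \cite{LT,Res}. This probability is of smaller order than the marginal tails, and it is not clear how much the summaries say about it.

Let $Z=(Z_1,Z_2)$ be non-negative and let $\VaR_{1-p}$ denote the $(1-p)$-quantile. The \emph{Marginal Expected Shortfall} and the \emph{Euler allocation} in the portfolio $cZ_1+Z_2$, $c>0$, are
\begin{align*}
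\MES(p)&=\E\{Z_1\mid Z_2>\VaR_{1-p}(Z_2)\},\\
\MES^+_c(p)&=\E\{Z_1\mid cZ_1+Z_2>\VaR_{1-p}(cZ_1+Z_2)\}.
\end{align*}
The limit behavior of the MES under hidden regular variation was found in \cite{DF1,CM}. Das and Fasen-Hartmann \cite{DF2} study both measures in additive models, where a dependent vector with tail index $\alpha_0$ is added to a pair of independent risks. If the latter have index $\alpha>1$, the dependent summand determines the hidden regular variation for all $\alpha<\alpha_0<2\alpha$ \cite[Theorem 3.3]{DF2}. The limit theorem for the risk measures, however, assumes $\alpha_0<\alpha+1$, and its integrability condition cannot hold for $\alpha_0>\alpha+1$ \cite[Remark 4.2 and Theorem 4.3]{DF2}. This suggests a question about the range between $\alpha+1$ and $2\alpha$. Can hidden regular variation in this range leave the risk measures \emph{exactly} as they are under independence, at every level $p$? If so, how many portfolios are needed to rule it out?

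It is classical that finitely many projections do not determine a general distribution; see \cite{HT}. Dependent variables whose sum has the same law as under independence are called sub-independent \cite{Sch}. Klebanov and Rachev \cite{KR} bound the distance between laws with common projections in terms of the number of directions. For a fixed number of directions, such a bound gives no rate of decay for tail probabilities. The Cram\'er--Wold theorems for regular variation \cite{BDM,BL} use a continuum of portfolios and concern the first-order tail. The second-order expansions in \cite{Kor,DK} pass from a given dependence structure to the tail of the sum. De Vecchi, Nendel and Vanduffel \cite{DNV} show that a small distance to a reference law leaves room for arbitrary dependence far in the tail. The preprint \cite{Pair} decides when finitely many projections identify an Expected Shortfall under log-concavity. To our knowledge, the order of the joint tail that is compatible with finitely many risk curves has not been determined.

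We determine this order. Theorem \ref{thm:upper} is an upper bound at every threshold, and it needs no regular variation. Theorem \ref{thm:hide} is a converse for reference models with a sufficiently regular density. For two independent Pareto risks with index $\alpha>1$, the outcome is the critical hidden index
\[
\beta=\alpha+1+n,\qquad\text{as long as }\beta<2\alpha,
\]
when the margins, both MES curves, and the laws and Euler allocations of $n$ portfolios are fixed. Every hidden limit measure with index in $(\beta,2\alpha)$ is compatible with exact agreement of all curves. An index below $\beta$ is already excluded by asymptotic agreement at the corresponding rate (Theorem \ref{thm:robust}). Thus each portfolio raises the critical index by exactly one, whatever its weights, and these steps join the two bounds of \cite{DF2}. Both halves of the argument rest on a two-sided form of the Hermite--Genocchi formula, which we derive from a classical integral over the unitary group.

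Section \ref{sec:prelim} fixes the notation. Section \ref{sec:general} contains the upper bound and the construction for a general reference model. Critical indices for independent risks and for the Gaussian copula are computed in Section \ref{sec:models}, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

All risk vectors take values in $Q=[0,\infty)^2$. For $z=(x,y)\in Q$ we put $|z|=x\vee y$. The \emph{joint tail} of a vector $X$ is
\[
J_X(t)=\Pr(X_1>t,X_2>t).
\]
We write $g\asymp h$ if $g=O(h)$ and $h=O(g)$ at infinity. The constant $C$ may change from line to line, and $0^0=1$.

\subsection{Regular variation and hidden regular variation}

Let $\RV_{-\alpha}$ be the class of functions that are regularly varying at infinity with index $-\alpha$; see \cite{BGT}. Put $\EE=Q\setminus\{0\}$ and $\EE_0=(0,\infty)^2$. A \emph{hidden limit measure of index} $\alpha_0>0$ is a non-zero measure $\nu_0$ on $\EE_0$ that is finite on $(1,\infty)^2$ and satisfies $\nu_0(s\,\cdot)=s^{-\alpha_0}\nu_0(\cdot)$ for $s>0$.

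\begin{Definition}[Regular variation on $\EE_0$]
A vector $Z$ is \emph{regularly varying on $\EE_0$}, with rate $\psi\in\RV_{-\alpha_0}$ and hidden limit measure $\nu_0$, if
\[
\lim_{t\to\infty}\E\varphi(Z/t)/\psi(t)=\int\varphi\dd\nu_0
\]
for every bounded continuous $\varphi$ whose support is bounded away from the axes.
\end{Definition}

This is the $\mathbb M$-convergence of \cite{LRR}, and it implies $J_Z\asymp\psi$. Regular variation on $\EE$ is defined in the same way, with supports bounded away from the origin. If both hold and $J_Z(t)=o(\Pr(|Z|>t))$, then $Z$ has \emph{hidden regular variation}. If the marginal tails are asymptotic to multiples of negative powers, regular variation on $\EE$ follows from $J_Z(t)=o(\Pr(|Z|>t))$ by inclusion and exclusion.

\subsection{Risk reports}

\begin{Definition}[Risk report]\label{def:report}
Fix $\eps\in\{0,1\}$ and a list $c_1,\dots,c_m>0$, $m\ge0$, in which no value occurs more than twice. Let $\cC$ consist of the following $m+2+2\eps$ pairs $(q,\ell)$ of a monomial and a linear form:
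\begin{enumerate}[(i)]
\item $(x^k,y)$ and $(y^k,x)$ for $0\le k\le\eps$;
\item $(1,cx+y)$ for each value $c$ in the list, and also $(x,cx+y)$ if $c$ occurs twice.
\end{enumerate}
The \emph{report} of $Z$ is the family of curves
\[
t\mapsto\E\{q(Z);\,\ell(Z)>t\},\qquad t\in\R,\quad (q,\ell)\in\cC .
\]
We write $Z\equiv Y$ if $Z$ and $Y$ have the same report.
\end{Definition}

Thus the margins and the laws of the listed portfolios are always reported. When these laws are continuous, $\eps=1$ amounts to adding the MES of each risk given the other, and listing $c$ twice amounts to adding $\MES_c^+$, in each case for all $p\in(0,1)$. Clearly $Z\equiv Y$ implies
\begin{equation}\label{eq:same}
\E\{q(Z)\phi(\ell(Z))\}=\E\{q(Y)\phi(\ell(Y))\},\qquad (q,\ell)\in\cC,
\end{equation}
whenever the right-hand side is defined.

Throughout, $Y$ is a \emph{reference vector}. We assume that its curves are finite and, if $\eps=1$, that $\E(Y_1Y_2)<\infty$. For a vector $X$, an integer $k\ge0$ and $t>0$, define
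\begin{align*}
G_k^X(t)&=\E\{(X_1X_2/t^2)^\eps(1\wedge X_1/t)^k;\ X_2>t\},\\
G_k^{*X}(t)&=\E\{(X_1X_2/t^2)^\eps(1\wedge X_2/t)^k;\ X_1>t\}.
\end{align*}
Both are non-increasing in $k$ and are at least $J_X(t)$. We omit the superscript $X$ when $X=Y$. The central quantity of the paper is
\begin{equation}\label{eq:Psi}
\Psi(t)=\max_{i+j=m}\min\{G_i(t),G_j^*(t)\},
\end{equation}
where $i,j$ are non-negative integers. Note that $t^{2\eps}\Psi(t)$ is non-increasing.

Finally, we introduce the differential operators
\[
\cP=\prod_{j=1}^m(\partial_x-c_j\partial_y),\qquad \cL=(\partial_x\partial_y)^{1+\eps}\,\cP .
\]
For smooth $\phi$ and $(q,\ell)\in\cC$ we have $\cL\{q\,\phi(\ell)\}=0$. Smooth functions on $Q$ are understood to be $C^\infty$ up to the boundary. For such a function $h$ with bounded support, put
\begin{equation}\label{eq:S}
S_h(x,y)=\int_Q(uv)^\eps h(x+u,y+v)\dd u\dd v .
\end{equation}
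Then $S_h$ is smooth on $Q$, has bounded support, and $(\partial_x\partial_y)^{1+\eps}S_h=h$.

\section{Hidden regular variation under a fixed risk report}\label{sec:general}

In this section we show that $\Psi$ bounds the joint tail of every vector with the report of $Y$. We then construct such vectors with prescribed hidden regular variation.

\subsection{An upper bound for the joint tail}

\begin{Theorem}\label{thm:upper}
There is a constant $M\ge1$, depending only on $\eps$ and $c_1,\dots,c_m$, such that the following hold for every reference vector $Y$, every $Z\equiv Y$ and all $t>0$.
\begin{enumerate}[(a)]
\item If $a,b\ge1$ are integers with $a+b\le m+1$, then
\[
G_a^Z(Mt)+G_b^{*Z}(Mt)\le M\{G_a(t)+G_b^*(t)\}.
\]
\item $J_Z(Mt)\le M\Psi(t)$.
\end{enumerate}
\end{Theorem}

The proof needs a non-negative function whose expectation is fixed by the report and which vanishes to high order on both axes. We build it in three steps. The first adapts a standard description of sums of ridge functions (see \cite{Pin}) to bounded supports in $Q$.

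\begin{Lemma}\label{lem:ridge}
Let $S$ be smooth on $Q$ with bounded support, and let $\cP S=0$. Then $S$ is a sum of terms $x^k\phi(cx+y)$, where $k$ is less than the multiplicity of $c$ in the list, and $\phi$ is smooth on $[0,\infty)$ with bounded support.
\end{Lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Put $D=\partial_x-c_m\partial_y$. Then $DS$ has the stated form for the list $c_1,\dots,c_{m-1}$. Each of its terms $x^k\phi(cx+y)$ is the image under $D$ of a sum of the stated form for the full list. Indeed, if $c=c_m$, take $x^{k+1}\phi(cx+y)/(k+1)$. If $c\ne c_m$, put $\phi_1(u)=(c_m-c)^{-1}\int_u^\infty\phi$, note that
\[
D\{x^k\phi_1(cx+y)\}=x^k\phi(cx+y)+kx^{k-1}\phi_1(cx+y),
\]
and use induction on $k$. Subtracting these preimages from $S$ leaves a function $S_0$ with bounded support and $DS_0=0$. Hence $S_0(x,y)=S_0(0,c_mx+y)$.
\end{proof}

The next lemma provides positivity.

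\begin{Lemma}\label{lem:HG}
Let $A,B\ge0$ be integers with $A+B=m-1$. There is a random vector $(\xi,\eta)$, with values in a compact subset of $\EE_0$, such that
\begin{equation}\label{eq:HG}
\cP\{x^Ay^B\,\E\phi(\xi x+\eta y)\}=0\qquad\text{for all }\phi\in C^\infty(\R).
\end{equation}
\end{Lemma}

\begin{proof}
Let $U$ be a Haar distributed unitary $m\times m$ matrix. Let $\Delta_k$ be the $k$th leading principal minor of $U\operatorname{diag}(c_1,\dots,c_m)U^*$, with $\Delta_0=1$. It lies between $(\min c_j)^k$ and $(\max c_j)^k$. We take $\xi=\Delta_{B+1}$ and $\eta=\Delta_B$. By polynomial approximation in $C^m$ on compact intervals, it suffices to treat $\phi(u)=u^n$. By continuity we may assume that the $c_j$ are distinct.

We use the following formula of Gelfand and Naimark; see \cite[Chapter XI]{FK}. For integers $\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}=0$ and $l_k=\lambda_k+m-k$,
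\begin{equation}\label{eq:GN}
\E\prod_{k=1}^m\Delta_k^{\lambda_k-\lambda_{k+1}}
=\frac{1!\,2!\cdots(m-1)!\ \det(c_j^{\,l_k})_{k,j}}{\prod_{k<k'}(c_k-c_{k'})(l_k-l_{k'})}.
\end{equation}
The right-hand side is the normalized Schur polynomial $s_\lambda(c)/s_\lambda(1,\dots,1)$.

For $0\le p\le n$, let $\lambda$ consist of $B$ entries $n$, one entry $p$ and $A$ entries $0$. The left-hand side of \eqref{eq:GN} is $\E(\xi^p\eta^{n-p})$. We have $l_{B+1}=p+A$, and the other $l_k$ form the set
\[
I=\{0,\dots,A-1\}\cup\{n+A+1,\dots,n+m-1\},
\]
which does not depend on $p$. Up to a factor free of $p$, the product $\prod_{k<k'}(l_k-l_{k'})$ therefore equals $(p+A)!\,(n-p+B)!/\{p!\,(n-p)!\}$. Expanding the determinant along row $B+1$, we obtain numbers $d_1,\dots,d_m$, free of $p$, with
\[
\binom np\E(\xi^p\eta^{n-p})=\binom{n+m-1}{p+A}\sum_{j=1}^md_jc_j^{\,p+A}.
\]
Moreover $\sum_jd_jc_j^{\,l}=0$ for $l\in I$, since the corresponding determinant has two equal rows. Hence
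\[
x^Ay^B\,\E(\xi x+\eta y)^n=\sum_{j=1}^md_j(c_jx+y)^{n+m-1},
\]
and $\cP$ annihilates the right-hand side.
\end{proof}

\begin{Remark}
For $B=0$ we have $\eta=1$, and $\xi$ is a uniformly chosen convex combination of the $c_j$. The lemma then follows from the Hermite--Genocchi formula for divided differences, whose link with Haar matrices is well known \cite{Far}. The cases $A,B\ge1$ allow us to treat both axes at once.
\end{Remark}

\begin{Proposition}\label{prop:test}
Let $a,b\ge1$ and $a+b\le m+1$, and put $V(x,y)=(xy)^\eps(x\wedge1)^a(y\wedge1)^b$. There are a constant $M\ge1$ and a function $\Phi=\Phi_{a,b}$ on $Q$ such that
\begin{equation}\label{eq:sandwich}
M^{-1}V(z)\1_{\{|z|>1\}}\le\Phi(z)\le MV(z)\1_{\{|z|>1/M\}}
\end{equation}
and $\Phi=\sum q\,\phi_{q,\ell}(\ell)$. Here the sum runs over the $a+b+1+2\eps$ pairs that belong to the list $c_1,\dots,c_{a+b-1}$. The $\phi_{q,\ell}$ are smooth on $[0,\infty)$. For large arguments they vanish, except that those with $\ell=y$ are polynomials of degree at most $\eps$.
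\end{Proposition}

\begin{proof}
We may shorten the list so that $m=a+b-1$. Apply Lemma \ref{lem:HG} with $(A,B)=(a-1,b-1)$ and put
\[
\Pi(x,y)=x^{a-1}y^{b-1}\E\phi(\xi x+\eta y).
\]
Here $\phi\in C_c^\infty(0,\infty)$ takes values in $[0,1]$ and equals one on an interval so large that $\Pi(z)=x^{a-1}y^{b-1}$ for $1/4\le|z|\le1/2$. Define
\[
\Phi(x,y)=\int_0^x\!\!\int_0^y(x-u)^\eps(y-v)^\eps\,\Pi(u,v)\dd v\dd u .
\]
On $Q$, the function $\Pi$ vanishes near the origin and outside a bounded set. This gives the upper bound in \eqref{eq:sandwich}. For the lower bound with $y>1$, integrate only over $0<u<(x\wedge1)/2$ and $1/4<v<1/2$. The case $x>1$ is symmetric.

By \eqref{eq:S} and \eqref{eq:HG} we have $\cP S_\Pi=0$, so Lemma \ref{lem:ridge} applies to $S_\Pi$. Let $T_x$ denote the Taylor polynomial of degree $\eps$ in $x$ at $x=0$, and define $T_y$ likewise. Taylor's formula gives
\[
\Phi=S_\Pi-T_xS_\Pi-T_yS_\Pi+T_xT_yS_\Pi ,
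\]
which is a representation of the required form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Every summand of $\Phi_{a,b}(Y/t)$ is integrable. Hence $\E\Phi_{a,b}(Z/t)=\E\Phi_{a,b}(Y/t)$ by \eqref{eq:same}. For any vector $X$, the expectation $\E\{V(X/t);|X|>t\}$ lies between the maximum and the sum of $G_a^X(t)$ and $G_b^{*X}(t)$. As $V$ is non-decreasing, \eqref{eq:sandwich} yields (a) with a larger constant.

(b) By \eqref{eq:same} we have $G_0^Z=G_0$ and $G_0^{*Z}=G_0^*$. So the claim is clear if $G_0(t)\le\Psi(t)$ or $G_0^*(t)\le\Psi(t)$. Otherwise \eqref{eq:Psi} shows that $G_m(t)\le\Psi(t)$. Let $a$ be the least index with $G_a(t)\le\Psi(t)$, so that $1\le a\le m$, and put $b=m+1-a$. Since $G_{a-1}(t)>\Psi(t)$, we must have $G_b^*(t)\le\Psi(t)$. Now (a) gives $2J_Z(Mt)\le2M\Psi(t)$.
\end{proof}

\subsection{Models with prescribed hidden regular variation}

A converse requires that the reference law have mass which can be rearranged. For a function $f\ge0$ on $\EE_0$ and $\Lambda>1$, put
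\[
f_\Lambda(x,y)=\inf\{f(x',y'):\ x'/x,\ y'/y\in(1/\Lambda,\Lambda)\}.
\]
This function is upper semicontinuous, hence measurable.

\begin{AssR}
The law of $Y$ is at least $f(z)\dd z$, where $f\ge0$ is a Borel function with the following properties.
\begin{enumerate}
\item[(R1)] For some $x_0$, the function $f$ is bounded away from zero on compact subsets of $(x_0,\infty)^2$.
\item[(R2)] For every $\Lambda>1$ and $0\le k\le m$, as $t\to\infty$,
\[
G_k(t)=O\Big(t^2\!\int_0^1r^{k+\eps}f_\Lambda(rt,t)\dd r\Big),\qquad
G_k^*(t)=O\Big(t^2\!\int_0^1r^{k+\eps}f_\Lambda(t,rt)\dd r\Big).
\]
\end{enumerate}
\end{AssR}

Condition (R2) compares a tail integral with its integrand, as in Karamata's theorem. We verify it for two families in Section \ref{sec:models}.

\begin{Theorem}\label{thm:hide}
Let $Y$ satisfy Assumption R. Let $\psi\in\RV_{-\alpha_0}$ with $\alpha_0>2\eps$, and suppose that $J_Y=o(\psi)$.
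\begin{enumerate}[(a)]
\item There is a vector $Z\equiv Y$ that is regularly varying on $\EE_0$ with rate $\psi$ if and only if $\psi=O(\Psi)$.
\item If $\psi=o(\Psi)$, then every hidden limit measure of index $\alpha_0$ is the limit measure of such a vector.
\end{enumerate}
\end{Theorem}

We shall add a regularly varying measure to the law of $Y$, as in the mixture models of \cite{DR}, and cancel its effect on the report by a correction of absolute value at most $f$. Two auxiliary results prepare this.

Call a function $h$ on $Q$ \emph{null} if $\int(1+|z|)^\eps|h(z)|\dd z<\infty$ and
\[
\int q\,\phi(\ell)\,h\dd z=0\qquad\text{for all }(q,\ell)\in\cC\text{ and }\phi\in C_c^\infty(\R).
\]
These test functions are $O((1+|z|)^\eps)$ on $Q$. If adding $h(z)\dd z$ to the law of $Y$ gives a non-negative measure, then this measure is a probability law with the report of $Y$. Integration by parts shows that $\cL U$ is null for every $U\in C_c^\infty(\EE_0)$. This is the usual source of perturbations with vanishing projections; compare \cite{Pin,Pair}. The difficulty here is to prescribe $\cL U$ away from the axes and to control its size near them.

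For $t>0$ write $h_t(z)=t^{-2}h(z/t)$. Let $\cD$ be the class of smooth functions on $Q$ that vanish near the origin and outside a bounded set.

\begin{Lemma}\label{lem:potential}
There is a random variable $R$, with values in a compact subset of $(0,\infty)$, that has the following property. Suppose that all moments of $h\in C_c^\infty(\EE_0)$ of total degree at most $2\eps$ vanish, and put $\widetilde h=\E h_R$. Then, whenever $i+j=m$, there is $K\in\cD$ with
\[
\cL(x^jy^iK)=\widetilde h\quad\text{on }Q.
\]
\end{Lemma}

\begin{proof}
The moment condition gives $S_h\in\cD$. For $K\in\cD$, $k\ge0$ and $c>0$,
\[
(\partial_x-c\partial_y)\Big\{x^{k+1}\int_0^1v^kK(vx,\,y+c(1-v)x)\dd v\Big\}=x^kK(x,y).
\]
The integral belongs to $\cD$, because the argument of $K$ stays in $Q$ on a level line of $cx+y$. Applying this $m$ times, we solve $\cP(x^mK)=S_h$ with $K\in\cD$.

Next we exchange a factor $x$ for a factor $y$. Suppose that $\cP(x^jy^iK)=S$, where $i+j=m$, $j\ge1$ and $K\in\cD$. Take $(\xi,\eta)$ from Lemma \ref{lem:HG} with $(A,B)=(j-1,i)$. Put $\phi(u)=uK(u,0)$ for $u>0$, and $\phi(u)=0$ otherwise. The function
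\[
F(x,y)=\E\{\xi xK(\xi x,\xi y)-\phi(\xi x+\eta y)\}
\]
lies in $\cD$ and vanishes for $y=0$. Hence $F=yK'$ with $K'\in\cD$. By \eqref{eq:HG} and the homogeneity of $\cP$,
\begin{equation}\label{eq:exchange}
\cP(x^{j-1}y^{i+1}K')=\cP\big(x^jy^i\,\E\{\xi K(\xi z)\}\big)=\E\{\xi S(\xi z)\}.
\end{equation}

Let $\zeta$ be the product of independent copies of the $m$ variables $\xi$ that occur for $j=m,\dots,1$, with $\zeta=1$ if $m=0$. Given $i$, perform the first $i$ exchanges. For the remaining factors of $\zeta$ use only the second equality in \eqref{eq:exchange}, which holds for any bounded $\xi$ that is bounded away from zero. This gives $K\in\cD$ with $\cP(x^{m-i}y^iK)=\E\{\zeta S_h(\zeta z)\}$, and so
\[
\cL(x^{m-i}y^iK)=\E\{\zeta^{1+2\eps}h_{1/\zeta}\}.
\]
Divide by $\E\zeta^{1+2\eps}$, and let $R$ have the law of $1/\zeta$ under the probability measure with density proportional to $\zeta^{1+2\eps}$.
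\end{proof}

From now on $R$ is independent of all other variables. If $g$ is the density of a vector $W$, then $\widetilde g_t=(\E g_R)_t$ is the density of $tRW$.

\begin{Proposition}\label{prop:cancel}
Let $Y$ satisfy Assumption R, and suppose that $J_Y(\delta t)=o(\Psi(t))$ for every $\delta>0$. Let $g\in C_c^\infty(\EE_0)$ be a probability density. Then there are constants $t_0\ge1$ and $C_0$ with the following property. For every measure $\lambda$ on $[t_0,\infty)$ with
\[
\|\lambda\|:=\sup_{u\ge t_0}\frac1{\Psi(u)}\int_{[u,\infty)}(t/u)^{2\eps}\lambda(\mathrm dt)<\infty,
\]
there is a function $\omega$ such that $|\omega|\le C_0\|\lambda\|f$ and $\int\widetilde g_t\,\lambda(\mathrm dt)+\omega$ is null.
\end{Proposition}

\begin{proof}
Put $n=2\eps$ and $h=\partial_t^{n+1}g_t|_{t=1}$. The moments of $g_t$ of degree at most $n$ are polynomials in $t$ of degree at most $n$. Hence Lemma \ref{lem:potential} applies to $h$. Also,
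\begin{equation}\label{eq:dil}
\partial_u^{n+1}\widetilde g_u=u^{-n-1}\widetilde h_u .
\end{equation}

\textbf{Step 1.} We cut off the solutions from Lemma \ref{lem:potential} near the axes. For $i+j=m$, let $H_i=x^jy^iK_i$ satisfy $\cL H_i=\widetilde h$. Choose $M>2$ such that all $H_i$ are supported in $\{1/M\le|z|\le M\}$. Choose $0<\delta<1/(2M)$ such that $\widetilde h=0$ on $\{x\wedge y\le2\delta\}$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and equal to $1$ on $[2,\infty)$. For $r,s\in(0,\delta]$, the function
\[
N^{i,r,s}=\cL\{\chi(x/r)\chi(y/s)H_i\}
\]
is null, and so are its dilates. It equals $\widetilde h$ outside the strips $r\le x\le2r$ and $s\le y\le2s$.

On the part of the first strip that meets the support of $H_i$, we have $1/M\le y\le M$ and $\chi(y/s)=1$. A derivative of $\chi(x/r)H_i$ of order $p$ in $x$ is $O(r^{j-p})$ there. The order of $\cL$ in $x$ is $m+1+\eps$. Treating the second strip in the same way, we get, with $C$ independent of $r$ and $s$,
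\begin{equation}\label{eq:strips}
|N^{i,r,s}-\widetilde h|\le
Cr^{-i-1-\eps}\1_{[r,2r]\times[1/M,M]}+Cs^{-j-1-\eps}\1_{[1/M,M]\times[s,2s]} .
\end{equation}

\textbf{Step 2.} We average over the position of the cut. Put $\Lambda=2M$. For $u>0$, let $(i,j)$ be the pair with the least $i$ that attains the maximum in $\Psi(u)$, and put
\[
\Gamma(u)=u^2\!\int_0^\delta r^{i+\eps}f_\Lambda(ru,u)\dd r,\qquad
\Gamma^*(u)=u^2\!\int_0^\delta s^{j+\eps}f_\Lambda(u,su)\dd s .
\]
Both are finite, since $f_\Lambda(x,u)\le f(x,y)$ for $u<y<2u$, and symmetrically. For the same reason,
\[
u^2\!\int_\delta^1f_\Lambda(ru,u)\dd r\le\int_{\delta u}^u\int_u^{2u}f(x,y)\dd y\dd x\le J_Y(\delta u)=o(\Psi(u)).
\]
By (R2) there is thus a $t_0\ge1$ with $\Gamma(u)\wedge\Gamma^*(u)\ge\Psi(u)/C$ for $u\ge t_0$. We enlarge $t_0$ so that $\widetilde g_{t_0}$ is supported in $(x_0,\infty)^2$.

For $u\ge t_0$, average the dilate $(N^{i,r,s})_u$ over independent $r,s\in(0,\delta]$ with densities
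\[
u^2r^{i+\eps}f_\Lambda(ru,u)/\Gamma(u)\quad\text{and}\quad u^2s^{j+\eps}f_\Lambda(u,su)/\Gamma^*(u).
\]
Write the result as $\widetilde h_u+\sigma(u;\cdot)$. The first term of \eqref{eq:strips} contributes at $(x,y)$ only if $u/M\le y=|z|\le Mu$, and then it contributes at most
\[
\frac C{\Gamma(u)}\int_{x/(2u)}^{x/u}f_\Lambda(ru,u)\frac{\mathrm dr}r\le\frac{C\log2}{\Gamma(u)}f(x,y).
\]
The second term is symmetric. Therefore
\begin{equation}\label{eq:sigma}
|\sigma(u;z)|\le\frac{Cf(z)}{\Psi(u)}\1_{\{u/M\le|z|\le Mu\}}.
\end{equation}
We have bounded the average of the absolute values, so Fubini's theorem shows that $\widetilde h_u+\sigma(u;\cdot)$ is null.

\textbf{Step 3.} We sum over the scales. By \eqref{eq:dil} and Taylor's formula, for $t\ge t_0$,
\[
\widetilde g_t=\pi(t;\cdot)+\frac1{n!}\int_{t_0}^t\Big(\frac tu-1\Big)^n\widetilde h_u\frac{\mathrm du}u,
\]
where $\pi$ is the Taylor polynomial of degree $n$ at $t_0$. Its coefficients are bounded functions supported in the support of $\widetilde g_{t_0}$. So $|\pi(t;\cdot)|\le Ct^nf$ by (R1). Put
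\[
\omega(t;\cdot)=-\pi(t;\cdot)+\frac1{n!}\int_{t_0}^t\Big(\frac tu-1\Big)^n\sigma(u;\cdot)\frac{\mathrm du}u .
\]
By Step 2, $\widetilde g_t+\omega(t;\cdot)$ is null. By \eqref{eq:sigma} and the definition of $\|\lambda\|$,
\[
\int|\omega(t;z)|\,\lambda(\mathrm dt)\le C\|\lambda\|f(z)\Big\{t_0^n\Psi(t_0)+\int_{|z|/M}^{M|z|}\frac{\mathrm du}u\Big\}=C_0\|\lambda\|f(z).
\]
Since $\int t^n\lambda(\mathrm dt)<\infty$, Fubini's theorem applies again, and $\omega=\int\omega(t;\cdot)\lambda(\mathrm dt)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hide}]
If a vector as in (a) exists, then $\psi(t)\asymp J_Z(Mt)\le M\Psi(t)$ by Theorem \ref{thm:upper}.

Now assume $\psi=O(\Psi)$. Then $J_Y(\delta t)=o(\Psi(t))$ for all $\delta>0$, so Proposition \ref{prop:cancel} is available. Passing to an asymptotically equivalent function, we may take $\psi$ continuous and decreasing on $[1,\infty)$. Define a measure $\lambda_0$ by $\lambda_0([t,\infty))=\psi(t)/\E R^{\alpha_0}$ for $t\ge1$. As $\alpha_0>2\eps$, Karamata's theorem gives $\int_u^\infty(t/u)^{2\eps}\lambda_0(\mathrm dt)\le C\psi(u)$. Since $u^{2\eps}\Psi(u)$ is non-increasing, every measure $\lambda\le\lambda_0$ carried by $[T,\infty)$, with $T\ge t_0$, satisfies
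\begin{equation}\label{eq:cost}
\|\lambda\|\le C\sup_{u\ge T}\psi(u)/\Psi(u).
\end{equation}

We prove (b) first. After multiplying $\psi$ by a constant, we may assume $\nu_0((1,\infty)^2)=1$. By homogeneity there is a random vector $\Theta$ with $\Theta_1\wedge\Theta_2=1$ and
\[
\nu_0=\int_0^\infty\Pr(v\Theta\in\cdot\,)\,\alpha_0v^{-\alpha_0-1}\dd v .
\]
For $l\ge1$ put $W_l=(\Theta_1\wedge l,\Theta_2\wedge l)+W/l$, where $W$ is independent of $\Theta$ and has a density in $C_c^\infty((0,1)^2)$. Then $W_l$ has a density in $C_c^\infty(\EE_0)$, its smaller component lies in $[1,2]$, and $W_l\to\Theta$ almost surely.

Apply Proposition \ref{prop:cancel} to each $W_l$. By \eqref{eq:cost} and $\psi=o(\Psi)$, we can choose $T_l\uparrow\infty$ so that the measure
\[
\mu_l=\int_{[T_l,T_{l+1})}\Pr(tRW_l\in\cdot\,)\,\lambda_0(\mathrm dt)
\]
has a correction $\omega_l$ with $|\omega_l|\le2^{-l}f$. Put $\mu=\sum_l\mu_l$ and $\omega=\sum_l\omega_l$. The measure $\Pr(Y\in\cdot\,)+\omega\dd z$ lies between $0$ and $2\Pr(Y\in\cdot\,)$. Summing the null identities over $l$, for test functions with $\phi\ge0$, shows that
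\[
\Pr(Y\in\cdot\,)+\omega\dd z+\mu
\]
is the law of a vector $Z\equiv Y$. Since $J_Y=o(\psi)$, only $\mu$ contributes to the limit on $\EE_0$.

Let $\varphi$ be bounded and continuous, with support bounded away from the axes. The functions $\varphi_l(v)=\E\varphi(vRW_l)$ are uniformly bounded and vanish on a common interval $(0,v_0]$. They converge locally uniformly to $\E\varphi(vR\Theta)$. Let $l(t)=l$ on $[T_l,T_{l+1})$. Regular variation of $\psi$ gives weak convergence of $\lambda_0(s\,\cdot)/\psi(s)$ on $[v_0,\infty)$. Hence, as $s\to\infty$,
\[
\frac1{\psi(s)}\int\varphi(z/s)\,\mu(\mathrm dz)
=\int\varphi_{l(sv)}(v)\frac{\lambda_0(s\,\mathrm dv)}{\psi(s)}
\to\frac1{\E R^{\alpha_0}}\int_0^\infty\E\varphi(vR\Theta)\,\alpha_0v^{-\alpha_0-1}\dd v .
\]
The limit equals $\int\varphi\dd\nu_0$, which proves (b).

For the remaining part of (a), apply Proposition \ref{prop:cancel} once, to $W$ and to the restriction of $\theta\lambda_0$ to $[t_0,\infty)$. By \eqref{eq:cost}, the correction is bounded by $f$ if $\theta>0$ is small. The same computation gives regular variation with rate $\psi$ and limit measure $\theta\int_0^\infty\Pr(vW\in\cdot\,)\alpha_0v^{-\alpha_0-1}\dd v$.
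\end{proof}

\section{Critical indices for independent risks and copula models}\label{sec:models}

We now evaluate $\Psi$ for two reference models. The first answers the question raised in Section \ref{sec:intro}.

\subsection{Critical index for independent risks}

\begin{ModI}
The variables $Y_1,Y_2$ are independent, with densities $f_k(x)\sim K_kx^{-\alpha_k-1}$ as $x\to\infty$, where $K_k,\alpha_k>0$. If the report contains an MES or an Euler allocation, we assume $\alpha_1,\alpha_2>1$.
\end{ModI}

Define
\begin{equation}\label{eq:beta}
\beta=\eps+\min_{i+j=m}\max(\alpha_2+i,\ \alpha_1+j),\qquad
\psi_*(t)=\begin{cases}
t^{-\beta},&\beta<\alpha_1+\alpha_2,\\
t^{-\beta}\log t,&\beta=\alpha_1+\alpha_2,\\
t^{-\alpha_1-\alpha_2},&\beta>\alpha_1+\alpha_2.
\end{cases}
\end{equation}

\begin{Theorem}\label{thm:indep}
Let $Y$ be as in Model I.
\begin{enumerate}[(a)]
\item Every $Z\equiv Y$ satisfies $J_Z=O(\psi_*)$, and some $Z\equiv Y$ is regularly varying on $\EE_0$ with rate $\psi_*$.
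\item Let $\beta<\alpha_0<\alpha_1+\alpha_2$. For every hidden limit measure $\nu_0$ of index $\alpha_0$, some $Z\equiv Y$ has hidden regular variation with rate $t^{-\alpha_0}$ and limit measure $\nu_0$.
\item If $m\ge\lfloor\alpha_1\rfloor+\lfloor\alpha_2\rfloor+3$, then $J_Z\asymp J_Y$ for every $Z\equiv Y$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By independence,
\begin{equation}\label{eq:Gind}
G_k(t)\asymp t^{-\alpha_2-k-\eps}\int_1^tx^{k+\eps-\alpha_1-1}\dd x .
\end{equation}
This has order $t^{-\alpha_2-\min(k+\eps,\alpha_1)}$, with an additional factor $\log t$ if $k+\eps=\alpha_1$. For $G_k^*$, exchange $\alpha_1$ and $\alpha_2$. It follows that $\Psi\asymp\psi_*$. For $f(x,y)=f_1(x)f_2(y)$, the function $f_\Lambda$ is comparable to $x^{-\alpha_1-1}y^{-\alpha_2-1}$ when both arguments are large. Together with \eqref{eq:Gind}, this gives Assumption R.

We have $J_Y(t)\asymp t^{-\alpha_1-\alpha_2}$ and $\beta\ge\eps+\max(\alpha_1,\alpha_2)>2\eps$. So (a) and (b) follow from Theorems \ref{thm:upper} and \ref{thm:hide}, with $Z=Y$ in (a) if $\beta>\alpha_1+\alpha_2$.

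For (c) we may discard the MES curves and take $\eps=0$. Put $a=\lfloor\alpha_1\rfloor+1$ and $b=\lfloor\alpha_2\rfloor+1$. Theorem \ref{thm:upper}(a), applied also with $Y$ and $Z$ exchanged, gives
\[
G_a^Z+G_b^{*Z}\asymp G_{a+1}^Z+G_{b+1}^{*Z}\asymp J_Y .
\]
In particular $J_Z=O(J_Y)$. For $0<\delta<1$,
\[
G_{a+1}^Z(t)+G_{b+1}^{*Z}(t)\le\delta\{G_a^Z(t)+G_b^{*Z}(t)\}+2J_Z(\delta t).
\]
A small fixed $\delta$ yields $J_Y=O(J_Z)$.
\end{proof}

\begin{Remark}
Suppose that $\alpha_1=\alpha_2=\alpha$, so that $\beta=\alpha+\eps+\lceil m/2\rceil$.
\begin{enumerate}[(1)]
\item The weights play no role, and an Euler allocation counts as much as the law of one more portfolio. Both MES curves and $n$ portfolios with their Euler allocations correspond to $\eps=1$ and $m=2n$, which gives $\beta=\alpha+1+n$. The case $n=0$ is the bound $\alpha+1$ of \cite{DF2}.
\item The report forces $J_Z=O(J_Y)$ if and only if $\eps+\lceil m/2\rceil>\alpha$. Equality is not enough. For instance, two sub-independent Pareto variables with index $1$ can have a joint tail of order $t^{-2}\log t$.
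\item It matters that the curves are built from linear portfolios. The Marginal Mean Excess of \cite{DF1} fixes $\E\{(Z_1-t)_+;Z_2>t\}$, which is at least $tJ_Z(2t)$. For $\alpha>1$, this single curve and the margins already force $J_Z=O(J_Y)$.
\end{enumerate}
\end{Remark}

\subsection{Asymptotic agreement of the risk curves}

Risk measures are mostly used at high levels. When $\beta<\alpha_1+\alpha_2$, the upper bound needs only the tails of the curves, and only up to an error term.

\begin{Theorem}\label{thm:robust}
Let $Y$ be as in Model I, and let $0<\gamma\le\beta<\alpha_1+\alpha_2$. Suppose that the curves of $Z$ are finite and that, as $t\to\infty$,
\begin{equation}\label{eq:approx}
\E\{q(Z);\ell(Z)>t\}-\E\{q(Y);\ell(Y)>t\}=O(t^{\deg q-\gamma}),\qquad(q,\ell)\in\cC .
\end{equation}
Then $J_Z(t)=O(t^{-\gamma})$.
\end{Theorem}

Thus hidden regular variation with index $\alpha_0<\beta$ violates \eqref{eq:approx} for every $\gamma\in(\alpha_0,\beta]$. We first record the effect of the error term on the functions of Proposition \ref{prop:test}.

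\begin{Lemma}\label{lem:expand}
Assume \eqref{eq:approx}. Let $a,b\ge1$, $a+b\le m+1$ and $d:=a+b-1+2\eps<\gamma$. Then there is a polynomial $p$ of degree at most $d$ such that
\[
\E\Phi_{a,b}(Z/t)-\E\Phi_{a,b}(Y/t)=p(1/t)+O(t^{-\gamma}).
\]
\end{Lemma}

\begin{proof}
The representation of $\Phi_{a,b}$ involves $d+2$ pairs $(q,\ell)$. For $n\ge d+1$, the forms $q\,\ell^{\,n-\deg q}$ are linearly independent. To see this, let them act as differential operators on binary forms of degree $n$. Up to non-zero factors, they give values and transversal first derivatives at pairwise non-proportional points. These $d+2\le n+1$ Hermite interpolation conditions are independent.

Since $\Phi_{a,b}$ vanishes near the origin, so does each homogeneous part of its Taylor series. Fix a pair, and put $k=\deg q$ and $\phi=\phi_{q,\ell}$. By the linear independence, all Taylor coefficients of $\phi$ at $0$ of order greater than $d-k$ vanish. So $\phi=\pi+\phi_0$, where $\pi$ is a polynomial of degree at most $d-k$ and $\phi_0$ vanishes to infinite order at $0$. The behavior of $\phi$ for large arguments gives $\phi_0'(v)=O(v^{d-k-1})$ as $v\to\infty$.

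Let $\Delta(t)$ be the left-hand side of \eqref{eq:approx}, so that $|\Delta(u)|\le C(1+u)^{k-\gamma}$ for $u\ge0$. The contribution of the pair is
\[
t^{-k}\phi(0)\{\E q(Z)-\E q(Y)\}+t^{-k-1}\int_0^\infty\phi'(u/t)\Delta(u)\dd u .
\]
The first term and the part of the integral due to $\pi'$ form a polynomial in $1/t$ of degree at most $d$. Its coefficients are finite because $d<\gamma$. The part due to $\phi_0'$ is at most $Ct^{-\gamma}\int_0^\infty|\phi_0'(v)|v^{k-\gamma}\dd v$ in absolute value, and this integral is finite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Let $a,b\ge0$ be the least integers with $\alpha_2+\eps+a\ge\gamma$ and $\alpha_1+\eps+b\ge\gamma$. By \eqref{eq:approx},
\begin{equation}\label{eq:axis}
t^\eps J_Z(t)\le\E(Z_1^\eps;Z_2>t)=O(t^{-\alpha_2}+t^{\eps-\gamma}).
\end{equation}
This settles the case $a=0$, and $b=0$ is symmetric.

Let $a,b\ge1$. Minimality and $\gamma\le\beta$ give $a+b\le m+1$. Minimality and $\gamma<\alpha_1+\alpha_2$ give $a-1+\eps<\alpha_1$ and $b-1+\eps<\alpha_2$. Every pair with $i+j=m$ has $i\ge a$ or $j\ge b$. Since $\beta<\alpha_1+\alpha_2$, it follows that $a+\eps<\alpha_1$ or $b+\eps<\alpha_2$. We assume $b+\eps<\alpha_2$; in the other case, exchange the coordinates in what follows. Then
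\begin{equation}\label{eq:gamma}
\gamma>\alpha_2+\eps+a-1>a+b-1+2\eps .
\end{equation}

We show by induction on $k=1,\dots,a$ that
\begin{equation}\label{eq:induct}
\E(Z_1^{k-1+\eps}Z_2^{b+\eps})<\infty
\qquad\text{and}\qquad
\E\Phi_{k,b}(Z/t)=O\{t^{-\gamma}+G_k(t)+G_b^*(t)\}.
\end{equation}
For $k=1$ the moment is finite by \eqref{eq:axis} and \eqref{eq:gamma}. Suppose that it is finite for some $k\le a$, and put $d=k+b-1+2\eps<\gamma$. The same moment of $Y$ is finite. By \eqref{eq:sandwich},
\[
\Phi_{k,b}(z/t)\le Mt^{-d}x^{k-1+\eps}y^{b+\eps}\1_{\{|z|>t/M\}}.
\]
So both expectations in Lemma \ref{lem:expand} are $o(t^{-d})$, which forces $p=0$. With \eqref{eq:sandwich} and \eqref{eq:Gind}, this gives the second assertion in \eqref{eq:induct}.

If $k<a$, then \eqref{eq:Gind} and \eqref{eq:gamma} show that this bound is $O(t^{-d-1-\delta})$ for some $\delta>0$. On $\{t<|z|\le2t\}$ we have $x^{k+\eps}y^{b+\eps}\le Ct^{d+1}\Phi_{k,b}(z/t)$. Summation over $t=2^l$ gives the moment for $k+1$, and the induction is complete.

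Finally, take $k=a$. By \eqref{eq:Gind}, both $G_a$ and $G_b^*$ are $O(t^{-\gamma})$, and $J_Z(t)\le M\E\Phi_{a,b}(Z/t)$ by \eqref{eq:sandwich}.
\end{proof}

\subsection{Critical index for the Gaussian copula}

Let $Y$ have margins $\Pr(Y_k>x)=x^{-\alpha}$, $x\ge1$, and a Gaussian copula with correlation $\rho\in(0,1)$. Then $J_Y\in\RV_{-2\alpha/(1+\rho)}$; see \cite{LT}. For $k\ge0$ put
\[
\beta_\rho(k)=\begin{cases}
k+\dfrac{\alpha(\alpha-k)}{\alpha-k(1-\rho^2)},&k<\alpha/(1+\rho),\\[2mm]
2\alpha/(1+\rho),&k\ge\alpha/(1+\rho).
\end{cases}
\]

\begin{Corollary}\label{cor:gauss}
Suppose that the curves of this vector $Y$ are finite and that $\alpha>\eps(1+\rho)$. Put $\beta=\beta_\rho(\eps+\lceil m/2\rceil)$.
\begin{enumerate}[(a)]
\item Every $Z\equiv Y$ satisfies $J_Z(t)\le t^{-\beta+o(1)}$.
\item Let $\beta<\alpha_0<2\alpha/(1+\rho)$. For every hidden limit measure $\nu_0$ of index $\alpha_0$, some $Z\equiv Y$ has hidden regular variation with rate $t^{-\alpha_0}$ and limit measure $\nu_0$.
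\end{enumerate}
\end{Corollary}

\begin{proof}
The density $f$ of $Y$ is positive and continuous on $(1,\infty)^2$, so (R1) holds. Let $u=u(x)$ be the standard normal quantile of $1-x^{-\alpha}$, and put $\dot u=xu'(x)$. Define $v$ and $\dot v$ from $y$ in the same way. Then
\[
xyf(x,y)=\frac{\dot u\,\dot v}{2\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{u^2-2\rho uv+v^2}{2(1-\rho^2)}\Big\}.
\]
Mills' ratio gives $v^2\sim2\alpha\log y$, $\dot v\sim\alpha/v$ and $\mathrm d\log\dot v/\mathrm d\log y\to0$. Hence, uniformly in $x$,
\begin{equation}\label{eq:logder}
\frac{\partial\log\{xyf(x,y)\}}{\partial\log y}=-\frac{v-\rho u}{1-\rho^2}\,\dot v+o(1),\qquad y\to\infty .
\end{equation}
For $x\le y$ this is at most $-\alpha/(1+\rho)+o(1)$. Thus $\int_t^\infty y^\eps f(x,y)\dd y\le Ct^{1+\eps}f(x,t)$ for $x\le t$ and large $t$. Also $x^2f(x,x)\in\RV_{-2\alpha/(1+\rho)}$. By symmetry, the event $\{Y_1>t,Y_2>t\}$ therefore contributes at most $Ct^2f(t,t)$ to $G_k(t)$. We obtain $\E(Y_1Y_2)^\eps<\infty$ and
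\[
G_k(t)\le Ct\int_1^t(x/t)^{k+\eps}f(x,t)\dd x+Ct^2f(t,t).
\]

Given $Y_2=t$, the ratio $\log Y_1/\log t$ tends to $\rho^2$ in probability. As $x^{k+\eps}$ is non-decreasing, the range $t^{\rho^2/2}\le x\le t$ carries at least half of the last integral for large $t$. On this range, enlarged by any fixed factor in both variables, $u$ and $v$ are comparable. So \eqref{eq:logder} and its counterpart in $x$ are bounded there. It follows that $f_\Lambda(x,t)$ is comparable to $f(x,t)$ on this range, and that the term $t^2f(t,t)$ can be absorbed in the integral. This proves (R2), and also
\[
G_k(t)\asymp\int_{t^{\rho^2/2}}^t(x/t)^{k+\eps}\,xtf(x,t)\frac{\mathrm dx}x .
\]

For $x=t^{w^2}$, the integrand is $t^{-e(w)+o(1)}$ uniformly in $w\in[\rho/\sqrt2,1]$, where
\[
e(w)=\frac{\alpha(1-2\rho w+w^2)}{1-\rho^2}+(k+\eps)(1-w^2).
\]
If $k+\eps<\alpha/(1+\rho)$, the minimum is attained at $w=\alpha\rho/\{\alpha-(k+\eps)(1-\rho^2)\}$. Otherwise it is attained at $w=1$. In both cases it equals $\beta_\rho(k+\eps)$. By symmetry, $\Psi(t)=G_{\lceil m/2\rceil}(t)=t^{-\beta+o(1)}$. The formula for $\beta_\rho$ gives $\beta\ge\alpha$ and $\beta\ge\eps+\alpha/(1+\rho)>2\eps$. Now apply Theorems \ref{thm:upper} and \ref{thm:hide}.
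\end{proof}

For example, if $\alpha=3$ and $\rho=1/2$, the Gaussian model has hidden index $4$. The margins and both MES curves are compatible with every hidden index in $(11/3,4)$. Adding the law of a single portfolio excludes all indices below $4$.

\section{Conclusion}\label{sec:concl}

Finitely many curves of Value-at-Risk, MES and Euler allocations restrict the joint tail through the function $\Psi$, which depends on the number of curves and not on the portfolio weights. Under Assumption R, this is the only restriction on regularly varying rates of index $\alpha_0>2\eps$ that dominate the joint tail of the reference model. For independent Pareto risks, the bound $\alpha+1$ of \cite{DF2} is the first of the critical indices $\alpha+1,\alpha+2,\dots$, which continue until the index $2\alpha$ of independence is reached.

Our results concern orders of decay. We have not determined the best constants, and we do not claim that the number of portfolios in Theorem \ref{thm:indep}(c) is minimal. Portfolios with short positions and systems of more than two risks would need a substitute for Lemma \ref{lem:HG} and are left open.

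\end{document}
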